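# Nearly Tight Approximation Bounds for Single Rule Repair, Assuming Randomized FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Systems for weak supervision and data cleaning rely on interpretable rules. A faulty rule can be repaired by adding predicates until it agrees with $N$ examples labeled by a user. Minimizing the number of added predicates is known to be NP-hard, while $N$ predicates always suffice. In this work, we determine how well this problem can be approximated, up to a factor of $\log\log N$. For a single rule and an explicitly given predicate space, we present a deterministic polynomial-time algorithm with ratio $O(N\log\log N/\log N)$. Assuming that $k$-Clique has no randomized fixed-parameter algorithm, we rule out ratio $N/(\omega(N)\log N)$ for every computable, nondecreasing, unbounded $\omega$. The lower bound holds for keyword predicates, even if the repair only has to be correct on 51% of the examples. If the ratio may include a factor that depends only on the optimal cost, both bounds meet at $N/\log N$.

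## 1 INTRODUCTION

A *rule-based black-box model* (RBBM) predicts labels by combining the outputs of rules such as labeling functions or denial constraints. The RuleCleaner framework [1] represents a rule as a tree and repairs it by replacing leaves with new predicates. Cheap repairs are preferable because they keep the rule readable. The main theorem of [1] (Thm. 2.9 there) shows that finding a cheapest repair is NP-hard, already for one rule and a model that returns this rule's output. A greedy procedure repairs a rule with at most $N$ predicates, where $N$ is the number of labeled examples [1, Prop. 4.3].

These results do not say how much an efficient algorithm can gain over the trivial ratio $N$. Work on learning decision trees, most directly that of Koch, Strassle, and Tan [18], implies under a parameterized hardness assumption that it cannot gain a factor $N^{\delta}$ for any constant $\delta>0$. We show, under the same assumption, that the possible gain is $(\log N)^{1\pm o(1)}$. The following example illustrates the source of the difficulty.

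Example 1.1. **(Keywords that only help jointly)** *A labeling function returns* POS *on every review. The user labels "good value" and "not bad" as* POS, *and "not good" and "bad value" as* NEG. *Each keyword occurs in one positive and one negative review, so none of them is informative alone. Testing* not, *and then* good *in both branches, repairs the rule. These three predicates still suffice when thousands of reviews follow the same pattern among many irrelevant words. Our hard instances hide a parity of a few keywords in this way.*

### Our Contributions

- *An approximation algorithm*: For a single rule and an explicit predicate space, we compute in polynomial time an exact repair within a factor $O(N\log\log N/\log N)$ of optimal (Sec. 3). We are not aware of an earlier $o(N)$ guarantee.
- *A nearly matching lower bound*: Unless $k$-Clique has a randomized fixed-parameter algorithm, the ratio $N/\log N$ cannot be beaten by any computable, nondecreasing, unbounded factor. This holds for every accuracy threshold above $1/2$ (Sec. 4).
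- *An exact threshold*: Under the same assumption, $N/\log N$ is the optimal dependence on $N$ for single rule refinement when factors depending only on the optimal cost are allowed (Thm. 2.3).

Our assumption is stronger than P ≠ NP. Our algorithm explains why: ratios this close to $N$ cannot be NP-hard for single rule refinement unless NP has quasi-polynomial-time algorithms (Cor. 3.4).

## 2 THE RULE REPAIR PROBLEM

We first recall the model of [1] and then state our result. Logarithms are base 2.

### 2.1 Rules and Refinement

A *rule* is a binary tree whose inner nodes are predicates and whose leaves are labels. It is evaluated on an *assignment* of data points to its variables by following the outcomes of the predicates. For a labeling function, an assignment is a document, and a *keyword predicate* tests whether the document contains a given word.

A *repair* replaces leaves by subtrees. Its *cost* is the number of predicates added. A predicate space is *partitioning* if any two distinct assignments disagree on one of its predicates.

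Definition 2.1 (Single rule refinement [1, Def. 4.1]). *The input is a rule $r$, a set $\Lambda$ of $N\ge2$ labeled assignments, and a partitioning predicate space $\mathcal P$. All predicates are given by their values on $\Lambda$. The* accuracy *of a repair is the fraction of $\Lambda$ that it labels correctly, and a repair with accuracy 1 is* exact. *The goal is to find an exact repair of minimum cost.*

We write OPT for this minimum and $M$ for the input length. The general rule repair problem [1, Def. 2.8] has several rules, a black-box model, rule deletions, and an accuracy threshold $\tau_{acc}$. Def. 2.1 is its special case with one rule, the identity model, no deletions, and $\tau_{acc}=1$. This is the case proved NP-hard in [1].

**Relabeling.** We do not charge for changing the label of a leaf. In [1, Def. 2.6], one child of each new predicate keeps the old label. Such steps can grow any subtree that has a leaf with the old label. Our algorithm therefore needs a relabeling only at a leaf that every exact repair must modify, and charging for it adds at most 1 to the ratio. The cheap repairs in our lower bound have leaves of both labels.

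### 2.2 Approximability of Rule Repair

Our lower bound uses the randomized form of FPT ≠ W[1].

Hypothesis 2.2. *There is no computable $f$ for which a bounded-error randomized algorithm decides $k$-Clique on $n$-vertex graphs in time $f(k)\,n^{O(1)}$.*

Theorem 2.3. *The following hold for single rule refinement.*

*(a) For every constant $\delta>0$, a deterministic polynomial-time algorithm returns an exact repair of cost at most*
$$\mathrm{OPT}\cdot\max\Big\{1,\ \delta\,\log(\mathrm{OPT}+1)\,\frac{N}{\log N}\Big\}.$$
*For all sufficiently large $N$, its ratio is at most $\delta N\log\log N/\log N$.*

*(b) Assume Hypothesis 2.2. Fix $\varepsilon\in(0,1/2]$, computable functions $f$ and $g$, and a computable, nondecreasing, unbounded function $\omega\geq 1$. No randomized algorithm running in time $f(\mathrm{OPT})\,M^{O(1)}$ returns, with probability at least $2/3$, a repair of accuracy at least $1/2+\varepsilon$ and cost at most*
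$$g(\mathrm{OPT})\cdot\frac{N}{\omega(N)\log N}.$$
*This holds even for two labels, keyword predicates, and a constant input rule.*

Sketch. For (a), we cut $\Lambda$ into pieces of nearly logarithmic size and solve each piece exactly. For (b), we encode a clique as a parity of a few keywords. If there is no clique, every small set of keywords is independent of the label. The full proofs are in App. A and B. □

Relaxing the accuracy threshold can only lower the optimal cost. Thus (b), with $g(x)=x$, also applies to the general problem.

Corollary 2.4. *Assume Hypothesis 2.2. For every fixed $\tau_{acc}\in(1/2,1]$ and every $\omega$ as above, the rule repair problem has no randomized polynomial-time algorithm with ratio $N/(\omega(N)\log N)$. This holds even for one rule, the identity model, and no deletions.*

## 3 SINGLE RULE REFINEMENT ALGORITHM

For $U\subseteq\Lambda$, let $\mathrm{opt}(U)$ be the least number of predicates in a tree over $\mathcal P$ that labels $U$ correctly. We call $U$ *pure* if all its elements have the same label. We use three facts.

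**(1) Paths are independent.** If $\Lambda_P$ is the set of assignments that follow the root-to-leaf path $P$ of $r$, then $\mathrm{OPT}=\sum_P\mathrm{opt}(\Lambda_P)$ [1, Prop. 4.2].

**(2) Subsets are no harder.** If $U'\subseteq U$, then $\mathrm{opt}(U')\le\mathrm{opt}(U)$.

**(3) Small sets can be solved exactly.** A pure set has optimum 0. Otherwise, $\mathrm{opt}(U)$ is the minimum of $1+\mathrm{opt}(U_1)+\mathrm{opt}(U_2)$ over the predicates that split $U$ into nonempty parts $U_1,U_2$. Dynamic programming finds an optimal tree in time $2^{|U|}M^{O(1)}$.

Fix integers $b,t\ge1$ and suppose that $\mathrm{opt}(U)\le b$. If we could split $U$ into pieces of size about $t$, these facts would give a tree with $O(b|U|/t)$ predicates. The obstacle is that every predicate may split off very few assignments.

### 3.1 Lopsided Sets

Definition 3.1 (Lopsided sets and chains). *A set $U$ with $|U|\ge3t$ is* lopsided *if every predicate $p$ has an outcome taken by fewer than $t$ elements of $U$. We call this outcome* rare *and write $S_p\subseteq U$ for the elements that take it. A* chain *is a sequence of predicates $p_1,\dots,p_j$. With $R_0=\emptyset$ and $R_i=S_{p_1}\cup\dots\cup S_{p_i}$, the chain* removes *$R_j$ at* price
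$$\sum_{i=1}^j\big(1+\mathrm{opt}(R_i\setminus R_{i-1})\big).$$

A chain describes a partial tree that tests $p_1,p_2,\dots$ in order. The rare outcome of $p_i$ leads to an optimal tree for $R_i\setminus R_{i-1}$. The set $U\setminus R_j$ reaches one open leaf. The price equals the number of other leaves.

Lemma 3.2. *Let $U$ be lopsided with $\mathrm{opt}(U)\le b$. In time $(b+1)^{O(t)}M^{O(1)}$ we can find:*

*(i) if $|U|\ge2b^2t$, a correct tree for $U$ with at most $2b^2(b+1)$ leaves;*

*(ii) if $|U|<2b^2t$, a chain of price at most $b$ removing a set $R$ with $|R|<2t$, such that $|R|\ge t$ or $U\setminus R$ is pure.*

Proof Sketch. An optimal tree yields a chain of price at most $b$ that leaves a pure set. In (i), few elements disagree with the majority label, and we cover them by sets $S_p$. In (ii), we search over the removed sets instead of over sequences of predicates. The full proof is in App. A.1. □

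### 3.2 SplitPathRepair

Algorithm 1 makes balanced splits while it can and otherwise applies Lem. 3.2. It reports failure if one of the searches in that lemma fails.

**Algorithm 1:** SplitPathRepair$(U,b,t)$

```
1  if |U| < 3t then return an optimal tree for U
2  if some p splits U into U1, U2 with |U1| ≥ t and |U2| ≥ t then
3      return p with subtrees SplitPathRepair(U1,b,t), SplitPathRepair(U2,b,t)
4  if |U| ≥ 2b²t then return the tree of Lem. 3.2(i)
5  compute the chain and the set R of Lem. 3.2(ii)
6  if U \ R is pure then return the chain, closed with the label of U \ R
7  return the chain, with SplitPathRepair(U \ R,b,t) at its open leaf
```

Proposition 3.3. *Algorithm 1 runs in time $(b+1)^{O(t)}M^{O(1)}$, and any tree it returns is correct on $U$. If $\mathrm{opt}(U)\le b$, it returns a tree with at most $b\cdot\max\{1,2|U|/t\}$ predicates.*

The proof is in App. A.2. Choosing $t=\Theta(\log N/\log(b+1))$ gives Thm. 2.3(a), and a larger $t$ gives the following corollary (App. A.3).

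Corollary 3.4. *For every constant $c\geq1$, single rule refinement can be approximated within $\max\{1,N/(\log N)^c\}$ in quasi-polynomial time. Hence this ratio is not NP-hard unless NP has quasi-polynomial-time algorithms.*

## 4 HARDNESS OF APPROXIMATION

We reduce from $k$-Clique, $k\ge3$, on a graph with vertex set $V$ and $n=|V|$. The reduction constructs hash functions with few collisions on small sets (Sec. 4.1). It uses them to encode cliques as sparse solutions of a linear system (Sec. 4.2), from which it samples labeled documents (Sec. 4.3).

Let $q$ be a prime with $n^3\le q\le2n^3$, and set
$$G=\mathrm{SL}_2(\mathbb F_q),\qquad D=8k^3,\qquad K=k^4D^k,\qquad d=\big\lfloor\tfrac13\sqrt{\log n}\big\rfloor,\qquad \ell=2^d.$$
Throughout, $n$ is assumed to exceed a suitable computable function of $k$, for the fixed $\varepsilon$. Adding isolated vertices ensures this.

### 4.1 Hashing with Few Collisions

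For $\xi\in\mathbb F_q$, let $B_\xi=(1,\xi)^{\mathsf T}(-\xi,1)$. This $2\times2$ matrix has rank one and square zero. For every $v\in V$ and $\sigma\in[D]$, independently draw
$$g_{v,\sigma}=\mathrm{Id}+\theta B_\xi\in G,$$
where $\theta$ and $\xi$ are independent and uniform in $\mathbb F_q$.

For $A\subseteq G\times V$, an element $(u,v)\in A$ *collides at $\sigma$* if $ug_{v,\sigma}=u'g_{v',\sigma}$ for some other element $(u',v')\in A$. Let $\mathrm{coll}_\sigma(A)$ be the number of such elements.

Lemma 4.1 (Few collisions). *With probability at least $1-2/n$, every $A\subseteq G\times V$ with $|A|\le\ell$ satisfies*
$$\sum_{\sigma\in[D]}\mathrm{coll}_\sigma(A)\le8|A|.\tag{1}$$

Proof Sketch. Many collisions force a short cycle of collisions, which is a short relation among the matrices. After discarding a few matrices, no short relation remains. The full proof is in App. B.1. □

### 4.2 Encoding Cliques as Sparse Solutions

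An *address* is a tuple $\alpha=(i;\sigma_1,\dots,\sigma_k)\in\mathbb Z_k\times[D]^k$, and $i$ is its *head*. It hashes a tuple $\mathbf v=(v_j)_{j\in\mathbb Z_k}$ of vertices to
$$h_\alpha(\mathbf v)=g_{v_i,\sigma_1}\,g_{v_{i+1},\sigma_2}\cdots g_{v_{i+k-1},\sigma_k}.$$
Its *shift* by $\sigma\in[D]$ is $\alpha^\sigma=(i+1;\sigma_2,\dots,\sigma_k,\sigma)$. Updating the hash under a shift requires only one vertex:
$$h_{\alpha^\sigma}(\mathbf v)=g_{v_i,\sigma_1}^{-1}\,h_\alpha(\mathbf v)\,g_{v_i,\sigma}.\tag{2}$$

A *partial clique* on $I\subseteq\mathbb Z_k$ is a map $a:I\to V$ whose values at distinct indices are adjacent. We introduce a variable $z(\alpha,I,h,a)$ over $\mathbb F_2$ for every address $\alpha$, set $I$ with $|I|\le3$, element $h\in G$, and partial clique $a$ on $I$. There are three kinds of equations.

**(E1) Restriction.** For all $\alpha$ and $h$, all $I\subset J$ with $|J|\le3$, and all partial cliques $a$ on $I$,
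$$z(\alpha,I,h,a)=\sum_{a'}z(\alpha,J,h,a'),$$
where $a'$ ranges over the partial cliques on $J$ that extend $a$.

**(E2) Shift.** For every variable $z(\alpha,J,h,a)$ with $\alpha=(i;\sigma_1,\dots,\sigma_k)$ and $i\in J$, and every $\sigma\in[D]$,
$$z(\alpha,J,h,a)=z\big(\alpha^\sigma,\ J,\ g_{a(i),\sigma_1}^{-1}\,h\,g_{a(i),\sigma},\ a\big).$$

**(E3) Normalization.** For one fixed address $\alpha_0$, we require $\sum_{h\in G}z(\alpha_0,\emptyset,h,\emptyset)=1$.

There are at most $K$ pairs $(\alpha,I)$. The number of variables is therefore $m\le Kq^3n^3\le n^{13}$, and the system can be built in time $n^{O(1)}$. The *weight* of a solution is its number of nonzero variables.

Proposition 4.2. *If the graph has a $k$-clique, the system has a solution of weight at most $K$. If the conclusion of Lem. 4.1 holds and the system has a solution of weight at most $\ell$, the graph has a $k$-clique.*

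Proof Sketch. Take the address at which the solution uses the most hash values. If many of them failed to determine a pair of vertices, $k$ shifts would lead to an address with still more hash values. Hence some hash value determines all pairs, and these pairs form a clique. The full proof is in App. B.2. □

### 4.3 From Equations to Labeled Documents

Let $H\subseteq\mathbb F_2^m$ be the span of the coefficient vectors of the homogeneous equations (E1) and (E2). Let $e$ be the coefficient vector of (E3). As in [18], we sample random linear combinations of the equations. Specifically, draw $y\in\mathbb F_2$ and $\rho\in H$ independently and uniformly, and put $x=\rho+ye$. The refinement instance is as follows.

- **Documents.** Draw $N=n^{13}$ independent pairs $(x,y)$. Each gives a document with label $y$ that contains the word $w\in[m]$ exactly when $x_w=1$. Each document also contains a private word that occurs nowhere else.
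- **Predicates.** $\mathcal P$ consists of the $m+N$ keyword predicates. The private words make it partitioning.
- **Rule.** The input rule always returns 0.

Proposition 4.3 (Gap). *If the graph has a $k$-clique, then $\mathrm{OPT}<2^K$. Otherwise, with probability at least $0.9$, every repair of cost at most $\varepsilon^2N/(8\log N)$ has accuracy less than $1/2+\varepsilon$.*

The proof is in App. B.3. Since $2^K$ does not depend on $n$, this gap yields Thm. 2.3(b) (App. B.4).

## 5 RELATED WORK

We next compare our bounds with earlier ones and identify the ideas on which the proofs build.

**Rule repair.** The problem, its NP-hardness, the independence of paths, and the upper bound $N$ are from [1]. Li et al. [19] also prove NP-hardness of minimal refinement, in a framework for labeling functions, and give a polynomial-time heuristic.

**Hardness for decision trees.** Repairing one path amounts to finding a smallest decision tree consistent with a sample, so Thm. 2.3 applies to that problem too. Hardness results for decision trees go back to Hyafil and Rivest [14]. Superconstant inapproximability was shown in [13], and for learners with queries in [17]. An $N^{1-\delta}$-approximation would be an Occam algorithm [7] and hence give a proper learner. It is therefore excluded by the learning lower bounds in [2, 16, 18]. The first two rest on exponential-time assumptions for SAT. Lin and Zheng [20] report an announced refutation of the Exponential Time Hypothesis, which we do not use.

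The closest work is [18]. It reduces from the parameterized nearest codeword problem, which is W[1]-hard to approximate within any constant [6]. Our sampling distribution, and the independence of the label from small sets of coordinates, come from that paper. Their reduction turns a coding gap $\gamma$ into a ratio of about $N^{1-O(1/\gamma)}$. To reach $N/\log N$, we need the gap to grow with $n$, which is the role of Prop. 4.2.

**Approximation algorithms.** Ehrenfeucht and Haussler [10] find a consistent tree of quasi-polynomial size in quasi-polynomial time. Solving logarithmic-size pieces exactly is a standard way to save a logarithmic factor [12], and a similar saving is known for the nearest codeword problem [3]. In our setting, the pieces must be cut out by the available predicates. Lem. 3.2 handles the case in which this is impossible.

**Hashing and local consistency.** Equations such as (E1) are familiar from Arora et al. [4]. Decoding a global solution from short local lists is in the spirit of Barto and Kozik [5]. Our hash combines products in $\mathrm{SL}_2$ [21] with a rolling update [15]. Inequality (1) is a form of lossless expansion [9]. Its proof draws on the large girth of random Cayley graphs [11] and on the absence of short mixed identities in $\mathrm{PSL}_2(q)$ [8]. Lem. B.1 is a probabilistic version of the latter fact.

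## 6 CONCLUSIONS AND FUTURE WORK

Under Hypothesis 2.2, the best polynomial-time ratio for single rule refinement with explicit predicates is $N/(\log N)^{1\pm o(1)}$. Up to factors depending only on OPT, it is exactly $N/\log N$. For ratios that depend on $N$ alone, a factor of $\log\log N$ remains open. It would also be interesting to derandomize the reduction and to extend the algorithm to accuracy thresholds below 1.

## A SINGLE RULE REFINEMENT ALGORITHM - PROOFS

### A.1 Proof of Lem. 3.2

Take an optimal tree for $U$. Starting at its root, always follow the outcome that is not rare on $U$, and let $p_1,\dots,p_j$ be the predicates encountered. The subtree at the rare outcome of $p_i$ receives exactly $R_i\setminus R_{i-1}$, so it has at least $\mathrm{opt}(R_i\setminus R_{i-1})$ predicates. The final leaf receives $U\setminus R_j$. Thus this *reference chain* has price at most $b$, has length $j\le b$, and leaves a pure set.

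**(i)** We have $|R_j|<bt\le|U|/2$. Hence the label $y$ of $U\setminus R_j$ is the strict majority label of $U$, which we can compute. The set $Z$ of elements with other labels is contained in $R_j$.

Divide $Z$ into at most $b$ groups of at most $t$ elements. The reference chain shows that each group can be covered by at most $b$ sets $S_p$. Dynamic programming over the subsets of a group finds a smallest cover in time $2^tM^{O(1)}$.

Concatenate these covers into a chain of length at most $b^2$. By fact (2) of Sec. 3, its price is at most $b^2(b+1)$. Each of its subtrees receives fewer than $t$ elements and can be computed by fact (3). The chain removes all of $Z$, so closing it with $y$ gives a correct tree. This tree has at most $b^2(b+1)+1\le2b^2(b+1)$ leaves.

**(ii)** Form a directed graph on the sets $R\subseteq U$ with $|R|<2t$. For each predicate $p$ with $|R\cup S_p|<2t$, add an arc from $R$ to $R\cup S_p$ of length $1+\mathrm{opt}(S_p\setminus R)$. Walks from $\emptyset$ are exactly the chains that remove fewer than $2t$ elements, and the length of a walk is the price of the chain.

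The number of vertices is at most
$$\sum_{i\le2t}\binom{|U|}{i}\le\Big(\frac{\mathrm e|U|}{2t}\Big)^{2t}\le(\mathrm eb^2)^{2t}.$$
Each arc length can be computed in time $2^tM^{O(1)}$. We can therefore compute shortest paths from $\emptyset$ and inspect every vertex within the stated time.

It remains to show that a suitable vertex exists. If $|R_j|<t$, the whole reference chain qualifies. Otherwise, take its shortest prefix that removes at least $t$ elements. Each predicate adds fewer than $t$ elements, so this prefix removes fewer than $2t$, and its price is at most $b$. □

### A.2 Proof of Prop. 3.3

Every call recurses on disjoint, nonempty, proper subsets of its input, so there are at most $2|U|$ calls. Each takes time $(b+1)^{O(t)}M^{O(1)}$. This also holds if $\mathrm{opt}(U)>b$. In that case we report failure when $|Z|\ge bt$, or when a required majority label, cover, or chain does not exist. Any tree returned is correct by construction.

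Now let $\mathrm{opt}(U)\le b$. By fact (2), this bound holds in all recursive calls, so none of them fails. If $|U|<t$, line 1 uses at most $b$ predicates. For $|U|\ge t$, we show by induction that the tree has at most $(b+1)|U|/t$ leaves.

- In lines 1 and 6, it has at most $b+1$ leaves.
- In line 3, both parts have at least $t$ elements, and their bounds add up.
- In line 4, it has at most $2b^2(b+1)\le(b+1)|U|/t$ leaves.
- In line 7, we have $t\le|R|<2t$ and $|U|\ge3t$, so $|U\setminus R|>t$. The tree has at most $b+(b+1)(|U|-t)/t\le(b+1)|U|/t$ leaves.

A tree has fewer predicates than leaves, and $b+1\le2b$. □

### A.3 Proof of Thm. 2.3(a) and Cor. 3.4

We treat each path $P$ separately. If $\Lambda_P$ is pure, no predicate is needed. Otherwise, run Algorithm 1 on $\Lambda_P$ for each $b=1,\dots,N$ with
$$t_b=\Big\lceil\frac{2\log N}{\delta\log(b+1)}\Big\rceil,$$
and keep the smallest tree returned. Since $(b+1)^{t_b}\le(N+1)N^{2/\delta}$, this takes polynomial time.

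The run with $b=\mathrm{opt}(\Lambda_P)\le\mathrm{OPT}$ uses at most
$$\mathrm{opt}(\Lambda_P)\cdot\max\Big\{1,\ \delta\log(\mathrm{OPT}+1)\frac{N}{\log N}\Big\}$$
predicates by Prop. 3.3. Summing over the paths gives the first claim of Thm. 2.3(a).

Finally, bypass every new predicate that does not split the assignments reaching it. Each new leaf then receives an assignment, so the cost is at most $N$. If $\mathrm{OPT}+1\le\log N$, the first claim bounds the ratio by $\delta N\log\log N/\log N$ for large $N$. Otherwise, the ratio is at most $N/(\log N-1)$, which is smaller for large $N$.

For Cor. 3.4, use $t=\lceil2(\log N)^c\rceil$ for all $b$. The ratio is at most $\max\{1,2N/t\}$, and the time is $N^{O((\log N)^c)}M^{O(1)}$. □

## B HARDNESS OF APPROXIMATION - PROOFS

### B.1 Proof of Lem. 4.1

A matrix is *scalar* if it is a multiple of the identity. We first bound the probability of a single relation.

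Lemma B.1. *Let $j\ge1$ and $c_0,\dots,c_j\in G$, where $c_1,\dots,c_{j-1}$ are not scalar. Let $e_1,\dots,e_j$ be integers with $0<|e_i|<q$. If $X=\mathrm{Id}+\theta B_\xi$ for independent uniform $\theta,\xi\in\mathbb F_q$, then*
$$W=c_0X^{e_1}c_1\cdots X^{e_j}c_j$$
*is scalar with probability at most $3j/q$.*

Proof. For any $2\times2$ matrix $c$, we have $B_\xi cB_\xi=\varphi_c(\xi)B_\xi$, where
$$\varphi_c(\xi)=c_{21}+(c_{22}-c_{11})\xi-c_{12}\xi^2.$$
This polynomial is nonzero when $c$ is not scalar. Since $X^{e_i}=\mathrm{Id}+e_i\theta B_\xi$, the matrix $W$ is a polynomial in $\theta$ of degree at most $j$. Its coefficient of $\theta^j$ is
$$\Big(\prod_{i=1}^je_i\Big)\Big(\prod_{i=1}^{j-1}\varphi_{c_i}(\xi)\Big)\,c_0B_\xi c_j.$$
For all but at most $2(j-1)$ values of $\xi$, this coefficient has rank one and so is not scalar. For each such $\xi$, one of $W_{12}$, $W_{21}$, and $W_{11}-W_{22}$ is a nonzero polynomial in $\theta$ of degree $j$. Then $W$ is scalar for at most $j$ values of $\theta$. □

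Proof of Lem. 4.1. **Short relations are rare.** Regard each pair $(v,\sigma)$ as a formal *letter* with value $g_{v,\sigma}$. A word in letters and their inverses is *reduced* if no letter is adjacent to its own inverse. A set of letters is *free* if no nonempty reduced word of length at most $4d$ over this set has a scalar value.

To *scan* a sequence of $j\le\ell$ distinct vertices $v_1,\dots,v_j$, process the letters in the order $(v_1,1),\dots,(v_1,D),(v_2,1),\dots,(v_j,D)$. Accept a letter if the set of accepted letters remains free, and reject it otherwise.

Fix the sequence and condition on the values of all letters before the current one. A word that causes a rejection must contain the current letter. It then has the form in Lem. B.1. Indeed, its inner constants are values of short, nonempty reduced words in previously accepted letters, so they are not scalar. There are at most $(2\ell D+1)^{4d}$ words to consider. The conditional probability of rejection is thus at most
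$$\pi=(2\ell D+1)^{4d}\cdot\frac{12d}{q}.$$
We have $\log(2^D\pi q)\le4d^2+O_k(d)\le\log n$ for large $n$, and hence $2^D\pi\le n^{-2}$.

The scan rejects at least $j$ letters with probability at most $\binom{jD}{j}\pi^j\le(2^D\pi)^j\le n^{-2j}$. There are at most $n^j$ sequences of length $j$, and $\sum_{j\ge1}n^{-j}\le2/n$. So with probability at least $1-2/n$, every scan of $j$ vertices, $1\le j\le\ell$, rejects fewer than $j$ letters. We assume this event and fix a nonempty $A$ with $|A|\le\ell$.

**Few elements use rejected letters.** List the vertices occurring in $A$ in order of their multiplicities $\mu_1\ge\dots\ge\mu_j$, put $\mu_{j+1}=0$, and scan this sequence. Let $\nu_i$ be the number of letters rejected among the first $i$ vertices, with $\nu_0=0$. A prefix of a scan is a scan, so $\nu_i\le i$.

Call $(u,v)\in A$ *bad for $\sigma$* if $(v,\sigma)$ was rejected. Summed over all $\sigma$, the number of bad elements is
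$$\sum_i\mu_i(\nu_i-\nu_{i-1})=\sum_i\nu_i(\mu_i-\mu_{i+1})\le\sum_i i(\mu_i-\mu_{i+1})=|A|.$$

**The collision graph.** For each $\sigma$, partition $A$ into classes by the value of $ug_{v,\sigma}$. Within each class, pair up the elements that are not bad for $\sigma$, leaving at most one unpaired. Join each pair by an edge of color $\sigma$. This gives a loopless multigraph on $A$ in which edges sharing an endpoint have different colors. Let $E$ be its number of edges.

Consider a class of size at least two with $\beta$ bad elements and $\kappa$ pairs. Then $\beta+\kappa\ge1$, so its size is at most $\beta+2\kappa+1\le2\beta+3\kappa$. Consequently,
$$\sum_\sigma\mathrm{coll}_\sigma(A)\le2|A|+3E,$$
and it suffices to show that $E<2|A|$.

Suppose otherwise. Repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. From any vertex of this subgraph there are at least $3\cdot2^{d-1}>|A|$ non-backtracking walks of length $d$. Two of them have the same endpoint. Their union contains a cycle of some length $s$ with $2\le s\le2d$, where two parallel edges count as a cycle.

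Write this cycle as $(u_0,w_0),\dots,(u_s,w_s)=(u_0,w_0)$, with edge colors $\sigma_1,\dots,\sigma_s$. The equalities $u_{i-1}g_{w_{i-1},\sigma_i}=u_ig_{w_i,\sigma_i}$ give
$$\big(g_{w_0,\sigma_1}g_{w_1,\sigma_1}^{-1}\big)\big(g_{w_1,\sigma_2}g_{w_2,\sigma_2}^{-1}\big)\cdots\big(g_{w_{s-1},\sigma_s}g_{w_s,\sigma_s}^{-1}\big)=\mathrm{Id}.$$
We have $w_{i-1}\ne w_i$, since otherwise also $u_{i-1}=u_i$. We also have $\sigma_i\ne\sigma_{i+1}$. The left side is therefore a nonempty reduced word of length $2s\le4d$ in accepted letters. This contradicts the freeness of the accepted letters. □

### B.2 Proof of Prop. 4.2

**From a clique to a solution.** Let $\mathbf v$ list the vertices of a $k$-clique. Set $z(\alpha,I,h,a)=1$ exactly when $h=h_\alpha(\mathbf v)$ and $a=\mathbf v|_I$. Equations (E1) and (E3) hold by construction. In (E2), both sides are zero unless $a=\mathbf v|_J$. In that case the update of $h$ is a bijection of $G$, and by (2) it maps $h_\alpha(\mathbf v)$ to $h_{\alpha^\sigma}(\mathbf v)$. There is one nonzero variable for each pair $(\alpha,I)$, so the weight is at most $K$.

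**From a solution to a clique.** Let $z$ be a solution of weight at most $\ell$, and define
$$L(\alpha,I)=\big|\{(h,a):z(\alpha,I,h,a)=1\}\big|.$$
By (E1), every pair counted by $L(\alpha,I)$ has an extension counted by $L(\alpha,J)$ when $I\subseteq J$. Hence $L(\alpha,I)\le L(\alpha,J)$.

*Claim. For every address $\alpha$ with head $i$ and every $I$ with $|I|\le2$, there is a $\sigma\in[D]$ such that*
$$L(\alpha^\sigma,I\setminus\{i\})\ge(1-k^{-3})\,L(\alpha,I).$$

To prove the claim, write $\alpha=(i;\sigma_1,\dots,\sigma_k)$, $J=I\cup\{i\}$, and $I'=I\setminus\{i\}$. For each partial clique $a'$ on $I'$, let
$$A_{a'}=\big\{\big(g_{a(i),\sigma_1}^{-1}h,\ a(i)\big):\ z(\alpha,J,h,a)=1,\ a|_{I'}=a'\big\}.$$
An element of $A_{a'}$ determines the pair $(h,a)$ it came from. Thus $\sum_{a'}|A_{a'}|=L(\alpha,J)\le\ell$.

By (E1) at $\alpha^\sigma$, followed by (E2), the value $z(\alpha^\sigma,I',h',a')$ is the parity of the number of $(u,v)\in A_{a'}$ with $ug_{v,\sigma}=h'$. Every element that does not collide at $\sigma$ therefore gives its own nonzero variable. Hence
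$$L(\alpha^\sigma,I')\ge L(\alpha,J)-\sum_{a'}\mathrm{coll}_\sigma(A_{a'}).$$
By (1), the average of the right side over $\sigma$ is at least $(1-8/D)L(\alpha,J)\ge(1-k^{-3})L(\alpha,I)$. This proves the claim.

Now choose $\alpha$ to maximize $L(\alpha,\emptyset)$, and call the maximum $L^*$. By (E3), $L^*\ge1$. Fix a two-element set $I$ and apply the claim $k$ times, starting from $(\alpha,I)$. The heads run through all of $\mathbb Z_k$, so we end at a pair $(\alpha',\emptyset)$. It follows that
$$L^*\ge(1-k^{-3})^kL(\alpha,I)\ge(1-k^{-2})L(\alpha,I),$$
and so $L(\alpha,I)\le(1+2k^{-2})L^*$.

Consider the $L^*$ values $h$ with $z(\alpha,\emptyset,h,\emptyset)=1$. By (E1), each has an odd number of partial cliques $a$ with $z(\alpha,I,h,a)=1$. The bound on $L(\alpha,I)$ implies that at most $L^*/k^2$ of these values have three or more. There are fewer than $k^2$ sets $I$ of size two. Hence some $h$ has exactly one such partial clique $a^I$ for every two-element set $I$.

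For $i\in I$, equation (E1) now shows that $z(\alpha,\{i\},h,\cdot)$ is nonzero exactly at the vertex $a^I(i)$. This vertex therefore depends only on $i$, and we call it $v_i$. Each $a^I$ is a partial clique, so the vertices $v_i$ are pairwise adjacent. □

### B.3 Proof of Prop. 4.3

**The graph has a $k$-clique.** Let $z$ be a solution of weight at most $K$. It is orthogonal to $H$, and $\langle e,z\rangle=1$. Every sampled pair thus satisfies $\langle x,z\rangle=y$. The complete tree that tests the words in the support of $z$ and returns their parity is an exact repair. Its cost is less than $2^K$.

**The graph has no $k$-clique.** With probability at least $1-2/n$, the conclusion of Lem. 4.1 holds. Fix matrices for which it does. By Prop. 4.2, the system has no solution of weight at most $\ell$.

We first show that $x|_F$ is independent of $y$ for every $F\subseteq[m]$ with $|F|\le\ell$. If $e|_F$ were outside the subspace $H|_F$, some vector $z$ supported on $F$ would be orthogonal to $H$ and satisfy $\langle e,z\rangle=1$. This would be a solution of weight at most $\ell$. Hence $e|_F\in H|_F$, and $x|_F$ is uniform on $H|_F$ for either value of $y$.

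Let $s=\lfloor\varepsilon^2N/(8\log N)\rfloor$. Fix a tree $T$ with at most $s$ predicates, none of which tests a private word. The vector $x$ is uniform on the subspace $H+\langle e\rangle$. Consider a leaf reached with positive probability. Among the coordinates tested on its path, choose a maximal set $F$ that is linearly independent as functions on this subspace. The event of reaching the leaf is then the event that $x|_F$ takes one specified value, and it has probability $2^{-|F|}$.

If $|F|\le\ell$, the leaf is correct with conditional probability $1/2$. Otherwise, it is reached with probability less than $2^{-\ell}$. For large $n$ we have $2^\ell\ge N^2$, so
$$\Pr[T(x)=y]\le\frac12+(s+1)2^{-\ell}\le\frac12+\frac1N.$$

By Hoeffding's inequality, the accuracy of $T$ on the $N$ documents exceeds $1/2+1/N+\varepsilon/2$ with probability at most $\exp(-\varepsilon^2N/2)$. A tree is determined by its preorder listing, which has at most $2s+1$ symbols from an alphabet of size $m+2\le N+2$. For large $N$, the number of trees is therefore at most
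$$(N+3)^{2s+1}\le\exp(\varepsilon^2N/4).$$
So the accuracy bound holds for all these trees at once, except with probability $\exp(-\varepsilon^2N/4)$.

Finally, consider any repair of cost at most $s$. Replace each node that tests a private word by its **false** subtree. This changes the output on at most $s$ documents and gives a tree of the kind just considered. The accuracy of the repair is thus at most
$$\frac12+\frac1N+\frac\varepsilon2+\frac sN<\frac12+\varepsilon.$$
The total failure probability is at most $2/n+\exp(-\varepsilon^2N/4)\le0.1$ for large $n$. □

### B.4 Proof of Thm. 2.3(b)

Suppose that such an algorithm exists. We may assume that $\varepsilon$ is rational and that $f$ and $g$ are nondecreasing. Given an instance of $k$-Clique, add isolated vertices until $n$ is large enough for Sec. 4 and
$$\omega(n^{13})\ge8\,g(2^K)/\varepsilon^2.$$
The required size is a computable function of $k$.

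Construct the instance of Sec. 4.3, which takes time $n^{O(1)}$ with an exponent independent of $k$. Run the algorithm, stopping it after the $f(2^K)M^{O(1)}$ steps allowed when $\mathrm{OPT}\le2^K$. Accept exactly if it returns a repair of accuracy at least $1/2+\varepsilon$ and cost at most $\varepsilon^2N/(8\log N)$.

If the graph has a $k$-clique, then $\mathrm{OPT}<2^K$. By the choice of $n$, we accept with probability at least $2/3$. If it has none, then by Prop. 4.3 an acceptable repair exists with probability at most $0.1$. This is a bounded-error fixed-parameter algorithm for $k$-Clique, which contradicts Hypothesis 2.2. □
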